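# Online control of unknown stable nonlinear systems under constraints: a sharp threshold for regret linear in the path length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when optimal dynamic regret in constrained online control can be achieved without a model. We consider an unknown nonlinear system that is locally exponentially stable for constant references and starts near a safe steady state. Lipschitz cost functions are revealed after each decision. The benchmark consists of the optimal steady states in a connected, regular set with a fixed constraint margin. Of the system, the controller knows only bounds on regularity constants. Let the steady-state map have Hölder smoothness $s$, and let the steady-state costs, which need not be convex, grow at least with power $q$ away from their minimizers. For $s>q$, we construct a controller that never violates the constraints and has regret $O(1+P_T)$ in the absence of noise, where $P_T$ is the path length of the minimizers. This is the optimal order for a known model, and small bounded noise adds an explicit term. The threshold is sharp: for suitable regularity constants and $P_T\le2$, the worst-case regret of every controller grows at least logarithmically in the horizon $T$ if $s=q$, and polynomially if $s<q$. Without a growth condition, the optimal deterministic rate for $o$ reference inputs and path length $P\in[1,T]$ is $T^{o/(o+1)}P^{1/(o+1)}$, even when the model error is arbitrarily small.

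## 1 Introduction

Many plants have to be operated optimally while prices, demands, or setpoints change unpredictably. Online control describes this situation by cost functions that become known only after the corresponding input has been applied. Performance is measured by the dynamic regret, which compares the closed-loop cost with that of the best steady state at each time. Even for a known linear system, this regret can be proportional to the path length $P_T$ of the optimal steady states [2]. A bound of order $1+P_T$ is therefore the natural target.

Nonhoff, Köhler, and Müller [1] reach this target for nonlinear systems with state and input constraints, by combining a linearly convergent online optimizer with a reference governor. Their result needs an exact model, which they name as its main limitation. For linear systems, related schemes can handle disturbances [3] or replace the model by prerecorded data [4].

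Model-free feedback optimization does treat unknown nonlinear plants, using gradient estimates [5] or direct search [6]. Its guarantees mainly concern stationarity and do not cover state constraints during transients. Such constraints are enforced in [7] by barrier functions, which use the dynamics.

Safe learning provides a third group of results. Learning reference governors enforce constraints for black-box systems [8], and safe exploration enlarges a certified set from an initial safe point [9]. In [10], unknown dynamics are learned safely until a fixed reward is optimized up to a tolerance. To our knowledge, none of these lines of work gives regret linear in the path length for an unknown nonlinear system.

There are two obstacles to such a bound. A moving minimizer keeps entering regions where the steady-state map is not known accurately, so learning never ends. Moreover, accurate measurements require the reference to be held for a long time, during which the minimizer may leave. The main contribution of this work is to show that both obstacles can be overcome precisely when the smoothness $s$ of the steady-state map exceeds the growth order $q$ of the costs. The controller has three components:

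1. a reference governor that certifies a safe set from measurements;
2. a pessimistic estimate of the minimizer, computed from local polynomial models;
3. a rule that abandons an experiment when this estimate leaves a ball whose radius grows exponentially during the experiment.

All results assume local exponential stability, a start near a safe steady state, known regularity constants, and a connected benchmark set with an error bound (Assumptions 1 and 2). The table summarizes the noise-free case for $P_T\le P$ with $1\le P\le T$. Upper bounds hold for all values of the regularity constants, and lower bounds for suitable values.

| Regime | Best worst-case regret | Result |
|---|---|---|
| $s>q$ | order $P$ | Theorem 1 |
| $s=q$, $P=2$ | between $\log T$ and $\log^2T$ | Theorem 2 |
| $s<q$, $P=2$ | between two positive powers of $T$ | Theorem 2 |
| no growth condition, deterministic controllers | order $T^{o/(o+1)}P^{1/(o+1)}$ | Theorem 3 |

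Several tools are borrowed. The Lyapunov estimate behind Lemma 1 follows [1], and the safe search is a grid version of the idea in [9]. Interpolation models [11] and exact penalties [12] are standard. Smoothness and growth exponents are compared for the optimization of a fixed function in [13], and Theorem 2(b) adapts the optimistic method and counting argument used there. Theorem 3 uses the work function algorithm and the adversary of metrical task systems [14, 15]. The new elements are the expanding abandonment rule with its amortized analysis, and the lower bounds that locate the threshold for a moving minimizer.

**Notation.** The Euclidean norm is $\|\cdot\|$, the closed ball with center $v$ and radius $r$ is $\mathbb B_r(v)$, and $[a]_+=\max\{a,0\}$. The *class constants* are the reference dimension $o$ and the numbers appearing in Assumptions 1–4. The letters $C$ and $c$ denote positive numbers that depend only on the class constants and may change from line to line.

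**Organization.** Section 2 states the problem and Section 3 develops the controller. Section 4 contains the regret bounds, Section 5 an example, and Section 6 the conclusion. The proofs are in the appendices.

## 2 Problem setup

Consider the system
$$x_{t+1}=f(x_t,v_t)+w_t,\qquad z_t=H(x_t,v_t),\qquad t\in\mathbb N, \tag{1}$$
with state $x_t\in\mathbb R^n$, reference input $v_t\in\mathbb R^o$, and output $z_t\in\mathbb R^{n_z}$. The map $f$ includes a low-level feedback, if one is present. Taking $z_t$ to consist of the state and the physical input gives the costs and constraints of [1]. We require
$$G(z_t)\le0,\qquad t\in\mathbb N, \tag{2}$$
where $G$ is known and $1$-Lipschitz, for instance the signed distance to a constraint set.

The initial reference $v_0$ is given. After applying $v_t$, the controller receives the cost function $L_t:\mathbb R^{n_z}\to\mathbb R$ and a measurement $\tilde z_t$, and pays $L_t(z_t)$. Disturbances and measurement errors are arbitrary, subject to
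$$\|w_t\|\le\bar w,\qquad\|\tilde z_t-z_t\|\le\bar w.$$
The controller knows $\bar w$ and the class constants. It does not know $f$, $H$, or $n$.

## 3 The proposed framework

### 3.1 Stabilized system

Let $\Phi(x,v,t)$ be the state of (1) at time $t$ for initial state $x$, constant reference $v$, and no disturbance.

**Assumption 1.** There is a map $h$ with $h(v)=f(h(v),v)$ for all $v$. The maps $f,H,h$ and all $L_t$ are $l$-Lipschitz. With $y(v):=H(h(v),v)$, the set $\mathcal S:=\{v\mid G(y(v))\le0\}$ lies in $\mathbb B_R(v_0)$. There are $r_0>0$, $c_\Phi\ge1$, and $\lambda\in(0,1)$ such that
$$\|\Phi(x,v,t)-h(v)\|\le c_\Phi\lambda^t\|x-h(v)\|$$
for all $v\in\mathcal S$, $x\in\mathbb B_{r_0}(h(v))$, and $t\in\mathbb N$.

The unknown *steady-state map* $y$ is Lipschitz with constant $l_y:=l(l+1)$. As in [1], the benchmark keeps a margin from the constraints.

**Assumption 2.** For some $\delta>0$, the set $\bar{\mathcal S}:=\{v\mid G(y(v))\le-\delta\}$ is connected and contains $v_0$. For some $\kappa>0$,
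$$\operatorname{dist}(v,\bar{\mathcal S})\le\kappa\,[G(y(v))+\delta]_+\qquad\text{for all }v\in\mathcal S.$$

This inequality is a constraint qualification. It holds, for example, if $G\circ y$ is convex and takes a value below $-\delta$. In general, $\bar{\mathcal S}$ is unknown and may be nonconvex.

### 3.2 Reference governor

The governor limits the increments of the reference. This keeps the output close to its steady-state value.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. There are $\nu,\mu\in(0,1)$, depending only on the class constants, with the following property. Let $\|x_0-h(v_0)\|\le\nu$ and $\bar w\le\nu$. If $v_0,\dots,v_t$ lie in $\mathcal S$ and have increments of norm at most $\nu$, then $e_t:=\|z_t-y(v_t)\|+\bar w$ satisfies*
$$e_t\le\frac\delta8,\qquad e_t\le C\Big(\mu^t+\sum_{i=1}^t\mu^{t-i}\|v_i-v_{i-1}\|+\bar w\Big). \tag{3}$$

The proof is in Appendix A. Note that $e_t$ also bounds $\|\tilde z_t-y(v_t)\|$.

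Fix a mesh size $0<\rho\le\rho_0:=\min\{\nu/2,\delta/(16l_y)\}$. The points of $v_0+(\rho/\sqrt o)\mathbb Z^o$ are called *nodes*. The *cell* of a node is the closed cube of side $\rho/\sqrt o$ centered at it. Two nodes are neighbors if their cells intersect, in which case their distance is at most $\rho$.

The governor begins with a depth-first *search* from $v_0$, which is declared accepted. From an accepted node, it steps to an untested neighbor. It accepts that neighbor if the resulting measurement satisfies $G(\tilde z_t)\le-3\delta/4$, and steps back otherwise. It backtracks when no untested neighbor remains.

Let $\mathcal N$ be the set of accepted nodes, $\mathcal U$ the union of their cells, and $\mathcal U^+:=\{v\mid\operatorname{dist}(v,\mathcal N)\le2\rho\}$. A reference sequence is *governed* if it starts with the search, stays in $\mathcal U^+$, and has increments of norm at most $\nu$.

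**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $\|x_0-h(v_0)\|\le\nu$, and $\bar w\le\nu$. Then the search ends within $C\rho^{-o}$ steps, and $\bar{\mathcal S}\subseteq\mathcal U\subseteq\mathcal U^+\subseteq\mathcal S$. Every governed sequence satisfies (2).*

The proof is in Appendix B. To move from $v\in\mathcal U^+$ to $a\in\mathcal U^+$, the governor steps directly if $\|v-a\|\le\nu$. Otherwise, it first performs a *transit*: it follows a path of neighboring accepted nodes, from one within $2\rho$ of $v$ to one within $2\rho$ of $a$. A transit takes at most $|\mathcal N|$ steps.

### 3.3 Online optimization with local models

Define the steady-state costs, the optimal references, and their path length by
$$L^{\rm s}_t(v):=L_t(y(v)),\qquad \eta_t\in\arg\min_{v\in\bar{\mathcal S}}L^{\rm s}_t(v),\qquad P_T:=\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|.$$

**Assumption 3 (smoothness $s\ge1$).** Let $k:=\lceil s\rceil-1$. On $\mathcal S$, the map $y$ coincides with a $C^k$ map on $\mathbb R^o$ whose derivatives up to order $k$ are bounded by $M_0$, and whose $k$-th derivative is $(s-k)$-Hölder with constant $M_0$.

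**Assumption 4 (growth $q\ge1$).** There is $\alpha>0$ such that $L^{\rm s}_t(v)-L^{\rm s}_t(\eta_t)\ge\alpha\|v-\eta_t\|^q$ for all $v\in\bar{\mathcal S}$ and $t\in\mathbb N$.

Assumption 4 allows nonsmooth costs, non-global local minima, and minimizers on the unknown boundary of $\bar{\mathcal S}$. Consecutive cost functions need not be close to each other.

**Remark 1** (Linear convergence implies growth). The path length bound in [1] assumes a $Q$-linearly convergent optimizer. For projected gradient descent, this implies Assumption 4 with $q=2$ under the usual step size condition. Indeed, let $\bar{\mathcal S}$ be convex, let $\nabla L^{\rm s}_t$ be $\Lambda$-Lipschitz, and let $v^+$ be the projected step from $v$ with step size $1/\Lambda$. If $\|v^+-\eta_t\|\le\kappa_0\|v-\eta_t\|$ on $\bar{\mathcal S}$ with $\kappa_0<1$, the descent lemma gives
$$L^{\rm s}_t(v)-L^{\rm s}_t(\eta_t)\ge\tfrac\Lambda2\|v^+-v\|^2\ge\tfrac\Lambda2(1-\kappa_0)^2\|v-\eta_t\|^2.$$

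Fix $K=\binom{o+k}{k}$ points $\xi_1=0,\xi_2,\dots,\xi_K$ in the unit ball on which interpolation by polynomials of degree at most $k$ is unique. A *probe* with center $a\in\mathcal U$ and size $\sigma\in(0,\rho]$ holds each reference $a+\sigma\xi_i$ in turn for
$$\tau(\sigma):=\Big\lceil\frac{s\log(1/\sigma)}{\log(1/\mu)}\Big\rceil$$
steps and records the last measurement at each. Let $p$ be the polynomial that interpolates these measurements. We call $(a,\sigma,p)$ a *model*.

For a finite nonempty library $\mathcal M$ of models, define
$$d(v):=\min_{(a,\sigma,p)\in\mathcal M}\big(\|v-a\|+\sigma\big).$$
This function is $1$-Lipschitz and cannot increase when a model is added.

Since $\bar{\mathcal S}$ is unknown, we use the penalized cost
$$F_t(z):=L_t(z)+\kappa(ll_y+1)[G(z)+\delta]_+,$$
which is Lipschitz with constant $l_F:=l+\kappa(ll_y+1)$. With $M$ from the next lemma, the estimate of $\eta_t$ is
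$$\hat\eta_t\in\arg\min_{v\in\mathcal U}\ \min_{(a,\sigma,p)\in\mathcal M}\Big[F_t(p(v))+l_FM\big(\|v-a\|+\sigma\big)^s\Big]. \tag{4}$$
From now on, let $\beta:=s/q$.

**Lemma 3.** *Suppose the hypotheses of Lemma 2 and Assumptions 3 and 4 hold. Let the references be governed, and let all probes satisfy $\sigma^s\ge\bar w$. There are $M>0$ and $E\ge1$, depending only on the class constants and not on $\rho$, such that every model satisfies*
$$\|p(v)-y(v)\|\le M\big(\|v-a\|+\sigma\big)^s\qquad\text{for all }v\in\mathcal S, \tag{5}$$
*and the estimate (4) satisfies*
$$\|\hat\eta_t-\eta_t\|\le E\,d(\eta_t)^\beta. \tag{6}$$

The proof is in Appendix C.

### 3.4 The complete framework

Let $s>q$, so that $\beta>1$. Set
$$E_1:=2^\beta E,\qquad \gamma:=\frac{(\beta-1)\log(1/\mu)}{2Ks\beta},\qquad D_w:=\bar w^{\,q/s^2}.$$
Let $\rho$ be the largest number in $(0,\rho_0]$ with
$$5E_1\,e^{\gamma K}\rho^{(\beta-1)/2}\le\tfrac1{16}. \tag{7}$$

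---

**Algorithm 1**

Run the search with mesh size $\rho$. Probe every accepted node with size $\rho/2$ and store the models. Then repeat the following *episode*.

- **[S1]** Compute (4) for the latest cost and the current library, and call the result $a$. Set $D:=\max\{d(a),D_w\}$ and $\sigma:=D^\beta$.
- **[S2]** Perform a transit to $a$ if necessary, and start the probe with center $a$ and size $\sigma$.
- **[S3]** After the $j$-th step of the probe, at time $t$, test whether
$$\|\hat\eta_t-a\|\le\Delta_j:=5E_1\sigma e^{\gamma j}.$$
If the test fails, discard the probe and end the episode.
- **[S4]** If all $K\tau(\sigma)$ tests are passed, store the new model and end the episode.

---

The exponential in [S3] is the central design choice. A probe lasts about $\log(1/D)$ steps, and with a constant threshold an abandoned probe could cost that many times the motion that ended it. With geometrically growing thresholds, its cost is comparable to the last threshold, and hence to that motion. The condition $s>q$ leaves enough room for the thresholds to start at order $D^\beta$ and still end below $D$. A completed probe then reduces $d$ at the minimizer by order $D$, which pays for it.

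## 4 Regret analysis

**Definition 1.** The dynamic regret is
$$\mathcal R_T:=\sum_{t=0}^T\big(L_t(z_t)-L^{\rm s}_t(\eta_t)\big).$$

**Theorem 1.** *Suppose Assumptions 1–4 hold with $s>q$. There are $\varepsilon_0,C>0$, depending only on the class constants, such that the following holds if $\|x_0-h(v_0)\|\le\nu$ and $\bar w\le\varepsilon_0$. Algorithm 1 satisfies (2) at all times, and for every $T\in\mathbb N$,*
$$\mathcal R_T\le l\sum_{t=0}^T\|z_t-y(\eta_t)\|\le C\big(1+P_T+T\,\bar w^{\,q/s^2}\big). \tag{8}$$

The proof is in Appendix D. The algorithm uses neither $T$ nor $P_T$, and the bound includes the cost of all experiments. Assumption 3 remains valid for smaller $s$ with $M_0$ doubled. Hence the exponent of $\bar w$ can be made any number below $1/q$, at the price of different constants.

For $\bar w=0$, Theorem 1 gives the order $1+P_T$ that [1] obtains with an exact model. The dependence on $P_T$ cannot be improved. To see this, take $z_t=v_t\in\mathbb R$ and $L_t(z)=|z-\eta_t|$, where $\eta_t=\pm P/(2T)$ with independent uniform signs. Then $P_T\le P$, and every controller has expected regret at least $P/2$.

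The next result shows that the condition $s>q$ is necessary.

**Theorem 2.** *Let $o\ge1$, $1\le s\le q$, and $\bar w=0$.*

*(a) The other class constants can be chosen so that the following holds for all sufficiently large $T$. For every controller, possibly randomized, there are a system and a cost sequence satisfying Assumptions 1–4, with $x_0=h(v_0)$ and $P_T\le2$, such that*
$$\mathbb E\,\mathcal R_T\ge\begin{cases}c\log T&\text{if }s=q,\\[2pt] c\,T^{\frac{q-s}{2q(s+2)}}&\text{if }s<q.\end{cases}$$
*This holds even if the controller knows $T$, measures the state, and may violate the constraints.*

*(b) Suppose Assumptions 1–4 hold and $\|x_0-h(v_0)\|\le\nu$. Let $\theta:=o(q-s)/s$. Given $T\ge2$ and $P\in[1,T]$, there is a deterministic controller that satisfies (2) and, whenever $P_T\le P$,*
$$\mathcal R_T\le C\,T^{\frac{\theta}{\theta+1}}P^{\frac1{\theta+1}}\log^2T.$$

The proof is in Appendix E. Theorems 1 and 2(a) together give the following characterization.

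**Corollary 1.** *Fix $o,s,q\ge1$, and let $\bar w=0$ and $x_0=h(v_0)$. The following statements are equivalent.*

1. *For every choice of the other class constants, some controller satisfies (2) and $\mathcal R_T\le C(1+P_T)$ for all $T$ and all instances satisfying Assumptions 1–4.*
2. *$s>q$.*

Thus, for costs with quadratic growth, a Lipschitz Jacobian of the steady-state map is not enough, whereas a Hölder continuous second derivative is.

With an exact model, no growth condition is needed, because the previous minimizer can be computed and tracked [1]. The last result shows that this guarantee does not survive model uncertainty, however small.

**Theorem 3.** *Let $\bar w=0$ and $1\le P\le T$.*

*(a) Suppose Assumptions 1 and 2 hold and $\|x_0-h(v_0)\|\le\nu$. Given $T$ and $P$, there is a deterministic controller that satisfies (2) and, whenever $P_T\le P$,*
$$\mathcal R_T\le C\,T^{\frac o{o+1}}P^{\frac1{o+1}}.$$

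*(b) The constants in Assumptions 1 and 2 can be chosen so that the following holds. For every deterministic controller, every $m\in\mathbb N$, and every $\zeta>0$, there is an instance satisfying these assumptions, with dynamics $x_{t+1}=\varphi(v_t)$, $\|\varphi\|_{C^m}\le\zeta$, $x_0=h(v_0)$, unique minimizers, and $P_T\le P$, such that*
$$\mathcal R_T\ge\tfrac14\,T^{\frac o{o+1}}P^{\frac1{o+1}}.$$

The proof is in Appendix F. For deterministic controllers and general Lipschitz costs, an arbitrarily accurate model therefore gives the same worst-case order as no model.

## 5 Example

We check Assumptions 3 and 4 analytically for concentration tracking in the stirred tank reactor used in [1], now with an unknown reaction rate $k_r(\vartheta)>0$. The reference $v$ is the temperature setpoint. In the parameters of [1], the steady-state concentration and coolant flow are
$$c_A(v)=\frac1{1+\theta_fk_r(v)},\qquad u(v)=\frac{x_f-v+1-c_A(v)}{\theta_f\alpha_f(v-x_c)}.$$
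Suppose the temperature loop and the constraints satisfy Assumptions 1 and 2, with $\mathcal S$ contained in a compact interval above $x_c$. Suppose also that $k_r$ is $C^3$ and $k_r'>0$ in a neighborhood of this interval. Then Assumption 3 holds with $s=3$, and $|c_A'|\ge m_0>0$ on the interval.

Consider the costs $\omega_t(c_A-\bar c_t)^2$ with $\omega_t\in[50,250]$ and $\bar c_t\in[0,1]$, extended as Lipschitz functions outside $c_A\in[0,1]$. The value $c_A(\eta_t)$ is the projection of $\bar c_t$ onto the interval $c_A(\bar{\mathcal S})$. Therefore
$$L^{\rm s}_t(v)-L^{\rm s}_t(\eta_t)\ge50\big(c_A(v)-c_A(\eta_t)\big)^2\ge50m_0^2|v-\eta_t|^2.$$
Theorem 1 applies with $q=2$, although the form of the rate law is unknown and $L_t^{\rm s}$ need not be convex.

## 6 Conclusion

For the stable constrained systems considered here, regret linear in the path length is attainable without a model exactly when the smoothness of the steady-state map exceeds the growth order of the costs. Without a growth condition, arbitrarily small model errors force a polynomial rate on deterministic controllers, and we determined that rate.

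The controller needs bounds on the class constants and a time-invariant plant. It solves a global optimization problem in $o$ variables at each step, and its constants grow exponentially with $o$. The bounds of Theorem 2 do not match, and we do not claim that the noise exponent in (8) is optimal.

## Appendices

### A Proof of Lemma 1

Choose $N\ge1$ with $c_\Phi\lambda^N\le1/2$. As in [1], let
$$V(x,v):=\sum_{i=0}^{N-1}\|\Phi(x,v,i)-h(v)\|.$$
Since $f$ and $h$ are Lipschitz, there is $l_V\ge1$, depending only on $l$ and $N$, with
$$|V(x,v)-V(x',v')|\le l_V(\|x-x'\|+\|v-v'\|).$$
As $V(h(v),v)=0$, we have $\|x-h(v)\|\le V(x,v)\le l_V\|x-h(v)\|$. For $v\in\mathcal S$ and $V(x,v)\le r_0$, Assumption 1 gives
$$V(f(x,v),v)\le V(x,v)-\tfrac12\|x-h(v)\|\le\mu V(x,v),\qquad\mu:=1-\frac1{2l_V}.$$
Hence $V_t:=V(x_t,v_t)$ satisfies
$$V_{t+1}\le\mu V_t+l_V(\|v_{t+1}-v_t\|+\bar w)\qquad\text{whenever }V_t\le r_0.$$

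Let $\bar V:=2l_V\nu/(1-\mu)$, and choose $\nu<1$ so small that $\bar V\le r_0$ and $l\bar V+\nu\le\delta/8$. Since $V_0\le l_V\nu$, induction gives $V_t\le\bar V$. The first bound in (3) follows from $e_t\le lV_t+\bar w$. The second follows by unrolling the recursion. ∎

### B Proof of Lemma 2

Suppose that all references applied so far lie in $\mathcal S$. By (3), every accepted node $a$ has $G(y(a))\le-5\delta/8$. Since $2l_y\rho\le\delta/8$, every point $v$ within $2\rho$ of such a node has $G(y(v))\le-\delta/2$. The next reference of the search is such a point.

By induction, the search stays in $\mathcal S$, and $G\circ y\le-\delta/2$ on $\mathcal U^+$. Along a governed sequence, (3) then gives $G(z_t)\le-\delta/2+\delta/8<0$. The search takes at most $2\cdot3^o|\mathcal N|$ steps, and $|\mathcal N|\le C\rho^{-o}$ because $\mathcal N\subseteq\mathbb B_R(v_0)$.

A node $a$ whose cell meets $\bar{\mathcal S}$ has $G(y(a))\le-\delta+\delta/32$, so it is accepted when tested. These nodes include $v_0$. They form a connected graph, since otherwise two disjoint finite unions of closed cells would separate $\bar{\mathcal S}$. The search thus accepts all of them, and $\bar{\mathcal S}\subseteq\mathcal U$. ∎

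### C Proof of Lemma 3

After a reference has been held for $\tau(\sigma)$ steps, (3) gives $e_t\le C(\mu^{\tau(\sigma)}+\bar w)\le C\sigma^s$. Let $Y_a$ be the Taylor polynomial of degree $k$ at $a$ of the map in Assumption 3. Then $\|y(v)-Y_a(v)\|\le M_0\|v-a\|^s$ on $\mathcal S$. In particular, $\|p-Y_a\|\le C\sigma^s$ at the probe points.

The Lagrange polynomials $\ell_i$ of $\xi_1,\dots,\xi_K$ satisfy $\sum_i|\ell_i(\xi)|\le C(1+\|\xi\|)^k$. Since $p-Y_a$ has degree at most $k\le s$,
$$\|p(v)-Y_a(v)\|\le C\sigma^s\Big(1+\frac{\|v-a\|}\sigma\Big)^k\le C\big(\sigma+\|v-a\|\big)^s.$$
This proves (5).

Next, let $v\in\mathcal S$, and let $v'$ be a nearest point of $\bar{\mathcal S}$. The function $L^{\rm s}_t$ is $ll_y$-Lipschitz, so Assumption 2 gives
$$F_t(y(v))\ge L^{\rm s}_t(v')+\|v-v'\|\ge L^{\rm s}_t(\eta_t)=F_t(y(\eta_t)). \tag{9}$$
Applying Assumption 4 at $v'$ and using $\|v-v'\|\le2R$, we obtain
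$$F_t(y(v))-F_t(y(\eta_t))\ge\alpha'\|v-\eta_t\|^q,\qquad\alpha':=2^{1-q}\min\{\alpha,(2R)^{1-q}\}. \tag{10}$$

By (5), the objective of (4) at $v$ lies between $F_t(y(v))$ and $F_t(y(v))+2l_FMd(v)^s$. Since $\eta_t\in\mathcal U$, it follows that
$$F_t(y(\hat\eta_t))\le F_t(y(\eta_t))+2l_FMd(\eta_t)^s.$$
Together with (10), this gives (6) with $E:=\max\{1,(2l_FM/\alpha')^{1/q}\}$. ∎

### D Proof of Theorem 1

Let $\varepsilon_0:=\min\{\nu,(\rho/2)^{\beta s}\}$. After the initial probes, $d\le\rho$ on $\mathcal U$. In every episode we therefore have $\sigma\le D\le\rho$ and $\sigma^s\ge D_w^{\beta s}=\bar w$. The initial probes also satisfy $(\rho/2)^s\ge\bar w$.

All probe points lie in $\mathcal U^+$, and points of the same probe are at most $2\rho\le\nu$ apart. So the references are governed, (2) holds, and Lemma 3 applies.

**Step 1: reduction to tracking.** Summing (3) gives
$$\sum_{t=0}^Te_t\le C\Big(1+\sum_{t=1}^T\|v_t-v_{t-1}\|+\bar wT\Big). \tag{11}$$
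Let $X:=\sum_{t=0}^T\|v_t-\eta_t\|$. The triangle inequality gives $\sum_t\|v_t-v_{t-1}\|\le2X+P_T$. Hence, for every governed sequence,
$$\mathcal R_T\le l\sum_{t=0}^T\|z_t-y(\eta_t)\|\le C(1+P_T+\bar wT+X). \tag{12}$$
Since $\bar w\le D_w$, it suffices to show that $X\le C(1+P_T+TD_w)$.

The search and the initial probes take at most $C$ steps, so they contribute at most $C$ to $X$. If an episode is still running at time $T$, we complete it with the costs $L_t:=L_T$ for $t>T$. This does not change the path length, and it can only increase the sum of tracking errors. There are at most $T$ episodes.

**Step 2: estimates within an episode.** Let episode $i$ consist of the times $t_i+1,\dots,t_{i+1}$. Put
$$Q_i:=\sum_{t=t_i+1}^{t_{i+1}}\|\eta_t-\eta_{t-1}\|,\qquad d_i:=d(\eta_{t_i}),$$
where $d$ refers to the library at the start of the episode.

Let $N:=K\tau(\sigma)$. The choice of $\gamma$ gives $\gamma N\le\gamma K+\frac{\beta-1}2\log(1/D)$. By (7),
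$$\Delta_N\le5E_1e^{\gamma K}D^{(\beta+1)/2}\le D/16. \tag{13}$$
Condition (7) also implies $E\rho^{\beta-1}\le1/4$. By (6),
$$\|\hat\eta_t-\eta_t\|\le d(\eta_t)/4. \tag{14}$$
In particular, $\|a-\eta_{t_i}\|\le d_i/4$, and so
$$\tfrac34d_i\le d(a)\le\tfrac54d_i. \tag{15}$$
Thus $d_i\le2D$, and (6) gives $\|a-\eta_{t_i}\|\le E_1\sigma$. Throughout the episode, $u_t:=\|\eta_t-a\|$ therefore satisfies
$$u_t\le E_1\sigma+Q_i. \tag{16}$$

We have $d(\eta_t)\le D+u_t$. Using (6) if $u_t\le D$, and (14) if $u_t>D$, we get
$$\big|\,\|\hat\eta_t-a\|-u_t\big|\le\|\hat\eta_t-\eta_t\|\le E_1\sigma+u_t/2.$$
Recall that $\Delta_j\ge5E_1\sigma$. If the $j$-th test is passed at time $t$, then
$$u_t\le2\Delta_j+2E_1\sigma\le3\Delta_j. \tag{17}$$
If it fails, then (16) gives $\Delta_j<\frac32u_t+E_1\sigma\le\frac12\Delta_j+\frac32Q_i$, that is,
$$\Delta_j\le3Q_i. \tag{18}$$

Let $J$ be the number of probe steps performed in the episode, and write $\Delta^{(i)}:=\Delta_J$. At probe step $j<J$, (17) gives $\|v_t-\eta_t\|\le\sigma+3\Delta_j\le4\Delta_j$. At the last step, (16) gives
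$$\|v_{t_{i+1}}-\eta_{t_{i+1}}\|\le\Delta^{(i)}+Q_i. \tag{19}$$
The probe steps of the episode thus contribute to $X$ at most
$$\frac4{1-e^{-\gamma}}\,\Delta^{(i)}+Q_i. \tag{20}$$

**Step 3: amortization.** The function $d$ is $1$-Lipschitz and never increases. Hence $\pi_i:=d_i-d_{i+1}+Q_i\ge0$. We claim that
$$\Delta^{(i)}\le3Q_i+D_w+\pi_i. \tag{21}$$

*Case 1: the probe is discarded.* Then (21) follows from (18).

*Case 2: the probe is completed and $D=D_w$.* Then (21) follows from (13).

*Case 3: the probe is completed and $D=d(a)$.* The new model, (17), and (13) give $d_{i+1}\le\sigma+3\Delta_N\le D/4$. By (15), $d_i\ge4D/5$. Therefore $\pi_i\ge D/2\ge\Delta^{(i)}$.

The differences $d_i-d_{i+1}$ telescope, and $0\le d_i\le\rho$. Summing (21) yields
$$\sum_i\Delta^{(i)}\le\rho+4P_T+TD_w.$$
By (20), the probe steps of all episodes contribute at most $C(1+P_T+TD_w)$ to $X$.

**Step 4: transits.** By (19), (13), and (14), the distance from $v_{t_{i+1}}$ to the center of episode $i+1$ is at most $Q_i+\rho\le Q_i+\nu/2$. That episode therefore needs a transit only if $Q_i>\nu/2$. So the episodes contain at most $1+2P_T/\nu$ transits, each contributing at most $2R|\mathcal N|\le C$ to $X$. With (12), this proves (8). ∎

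### E Proof of Theorem 2

**Part (a).** We give the construction for $o=1$. For $o>1$, apply it to the first component of $v$ and add the norm of the remaining components to every cost. This preserves Assumption 4 with a smaller $\alpha$ and can only increase the regret.

Consider
$$x_{t+1}=(v_t,\varphi(v_t)),\qquad z=(x^1,x^2,v),\qquad G(z)=\|v\|-3,$$
with $v_0=0$ and $x_0=0$. Here $\varphi$ is $\frac12$-Lipschitz, vanishes at $0$, and satisfies the bounds of Assumption 3 with constant $1$. For the costs below, Assumptions 1–3 hold with $l=4$, $R=3$, $\lambda=1/2$, $r_0=c_\Phi=\delta=\kappa=1$, and a fixed $M_0$.

*Tests.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes outside $(-1,1)$. A test consists of points $a_i,b_i\in[0,1]$ and a radius $r_i\le1$ such that the *window* $W_i:=(b_i-r_i,b_i+r_i)$ lies in $(0,1)$. Put
$$\varepsilon_i:=c_sr_i^s,\qquad\varphi_i(v):=2\varepsilon_i\,\chi\Big(\frac{v-b_i}{r_i}\Big).$$
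For small $c_s>0$, depending only on $s$ and $\chi$, the function $\varphi_i$ has the properties required of $\varphi$. We will choose tests $i=1,\dots,I$ with $I\le T/4$ and
$$a_1\le\dots\le a_I,\qquad|a_i-b_i|^q\le2^qr_i^s,\qquad b_j\notin W_i\ \text{ for }j<i. \tag{22}$$

Each test occupies a *block* of $\lfloor T/I\rfloor$ consecutive steps. In the first step of block $i$, the cost is $|v-x^1|+|v-a_i|$. In its other steps, the cost is
$$|v-x^1|+\min\big\{|v-a_i|,\ |v-b_i|+\varepsilon_i-x^2\big\}. \tag{23}$$
Instance $0$ has $\varphi=0$ and runs all blocks. Instance $i\ge1$ has $\varphi=\varphi_i$ and runs blocks $1,\dots,i$. In each instance, the last cost is repeated afterwards.

*The instances are admissible.* For the first cost of block $j$, the minimizer is $a_j$ and the growth condition is clear. Consider the cost (23) of block $j$. By (22), $\varphi(b_j)=2\varepsilon_j$ in instance $j$, and $\varphi(b_j)=0$ in every other instance that contains this block. The minimizer $\eta$ is accordingly $b_j$, with value $-\varepsilon_j$, or $a_j$, with value $0$.

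Let $\eta'$ be the other of these two points. Since $\varphi$ is $\frac12$-Lipschitz,
$$L^{\rm s}(v)-L^{\rm s}(\eta)\ge\tfrac12\min\{|v-\eta|,\ |v-\eta'|+\varepsilon_j\}.$$
On $\bar{\mathcal S}=[-2,2]$ we have $|v-\eta|^q\le C|v-\eta|$. By (22), we also have $|v-\eta|^q\le C(|v-\eta'|+\varepsilon_j)$. So Assumption 4 holds with $\alpha$ depending only on $s$ and $q$. Since the $a_j$ are nondecreasing, $P_T\le2$.

The regret of every single step is nonnegative. Indeed, with $v_{-1}:=0$, the term $|v_t-x_t^1|=|v_t-v_{t-1}|$ dominates $|\varphi(v_t)-x_t^2|$.

*Every window must be visited.* Let $A_i$ be the event that $v_t\in W_i$ at some time up to the end of block $i$. Until such a visit or the end of that block, instances $0$ and $i$ produce the same observations. So $A_i$ has the same probability in both.

If $A_i$ does not occur in instance $i$, each step of block $i$ except the first has regret at least $\varepsilon_i$. Consequently, either $\Pr(A_i)\ge1/2$ for all $i$, or some instance has
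$$\mathbb E\,\mathcal R_T\ge\frac T{4I}\min_i\varepsilon_i. \tag{24}$$

In the first alternative, we use two facts about instance $0$. For a time $t$ in block $j$:

- **(F1)** The regret at time $t$ is at least $\operatorname{dist}(v_t,\{a_j,b_j\})$.
- **(F2)** The total regret of block $j$ is at least $|v_t-a_j|$.

Fact (F1) is immediate. For (F2), add the cost of the first step of the block to the subsequent movement terms and use the triangle inequality.

*Case $s=q$.* Let $m:=\lfloor\log_2T/(2s+2)\rfloor$. List the dyadic subintervals of $[0,1]$ with lengths $1,\frac12,\dots,2^{1-m}$ in depth-first order, with parents before children and left before right. For the $i$-th interval, let $a_i$ be its left endpoint, $b_i$ its midpoint, and $r_i$ a quarter of its length.

An earlier interval is either an ancestor of interval $i$ or lies to its left. So for $j<i$, neither $a_j$ nor $b_j$ is interior to interval $i$, and both are at distance at least $r_i$ from $W_i$. In particular, (22) holds. Since $I<2^m$, the right side of (24) is at least $cT2^{-m(s+1)}\ge c\sqrt T$.

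On $A_i$, consider the first visit to $W_i$ in instance $0$. If it occurs in block $i$, that block has regret at least $r_i$ by (F2). The radii of all such windows sum to at most $\mathcal R_T$.

If the visit occurs earlier, the regret of that step is at least $r_i$ by (F1). Windows containing the same point have distinct dyadic radii. Hence the radii charged to one step sum to at most twice its regret.

Altogether, $\sum_ir_i\mathbf 1_{A_i}\le3\mathcal R_T$. Since $\sum_ir_i=m/4$, the first alternative gives $\mathbb E\,\mathcal R_T\ge m/24$.

*Case $s<q$.* Let
$$r:=T^{-1/(s+2)},\qquad\ell:=1/\lceil r^{-\beta}\rceil,\qquad\omega:=\sqrt{r\ell}.$$
For large $T$, we have $r\le\omega\le\ell/4$. Divide $[0,1]$ into intervals of length $\ell$. In the middle half of each, place $\lfloor\ell/(4r)\rfloor$ disjoint windows of radius $r$. Order all windows from left to right, and let $a_i$ be the left endpoint of the interval containing $W_i$. Then (22) holds and $1/(8r)\le I\le1/(4r)$. The right side of (24) is at least $cTr^{s+1}=c/r$.

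In instance $0$, suppose the first visit to a window occurs at time $t$ in block $j$. Then $|v_t-a_j|\ge\ell/4$. If $|v_t-b_j|\ge\omega$, this step has regret at least $\omega$ by (F1). At most $\mathcal R_T/\omega$ windows are of this kind.

Otherwise, the window meets $(b_j-\omega,b_j+\omega)$, which is possible for at most $3\omega/r$ windows per block. By (F2), that block has regret at least $\ell/4$. At most $(4\mathcal R_T/\ell)(3\omega/r)=12\mathcal R_T/\omega$ windows are of this kind.

Thus $\sum_i\mathbf 1_{A_i}\le13\mathcal R_T/\omega$, and the first alternative gives $\mathbb E\,\mathcal R_T\ge I\omega/26$. In both alternatives, some instance has
$$\mathbb E\,\mathcal R_T\ge c\,r^{-(1-\beta)/2}=c\,T^{\frac{q-s}{2q(s+2)}}.$$

**Part (b).** Here $\beta\le1$. Run the search with mesh size $\rho_0$. All probes have the size
$$\sigma:=\rho_0(P/T)^{1/(\beta(\theta+1))}.$$
First probe $v_0$. In episode $i$, which follows time $t_i$, choose $a_i\in\mathcal U$ to minimize
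$$\max_{(a,\sigma,p)\in\mathcal M}\Big[F_{t_i}(p(v))-l_FM(\|v-a\|+\sigma)^s\Big].$$
Move to $a_i$, complete a probe there, and store the model. Each probe takes at most $C\log T$ steps. We define $Q_i$ and complete the last episode as in Appendix D.

By (5), the objective lies between $F_{t_i}(y(v))-2l_FMd(v)^s$ and $F_{t_i}(y(v))$. Let $D_i:=d(a_i)$ before the new model is stored. Then (10) gives
$$\|a_i-\eta_{t_i}\|\le ED_i^\beta.$$
Since $\sigma\le\sigma^\beta\le D_i^\beta$, each probe step has $\|v_t-\eta_t\|\le C(D_i^\beta+Q_i)$. Except in the first episode, a transit requires $C(D_{i-1}^\beta+Q_{i-1}+D_i^\beta)>\nu$, and each transit contributes at most $C$ to $X$. Hence
$$X\le C\log T\Big(1+P+\sum_iD_i^\beta\Big). \tag{25}$$

Episodes with $D_i\le2\sigma$ contribute at most $CT\sigma^\beta$ to the sum. Group the others by $r<D_i\le2r$, where $r=2^j\sigma$ and $j\ge1$. Since $D_i\le2R+1$, there are at most $C\log T$ groups, and $r\le Cr^\beta$ in each.

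Within a group, the centers are $r/2$-separated, because $a_i$ is at distance at least $D_i-\sigma$ from all earlier centers. Each center is within $Cr^\beta$ of some $\eta_t$. The points $\eta_t$ are covered by at most $1+Pr^{-\beta}$ balls of radius $r^\beta$. A volume comparison bounds the size of the group by $C(1+Pr^{-\beta})r^{-o(1-\beta)}$.

Each group therefore contributes at most $CP\sigma^{-o(1-\beta)}=CP\sigma^{-\beta\theta}$ to the sum in (25). By (12),
$$\mathcal R_T\le C\log^2T\,\big(P\sigma^{-\beta\theta}+T\sigma^\beta\big).$$
Inserting $\sigma$ proves the claim. ∎

### F Proof of Theorem 3

**Part (a).** Run the search with mesh size $\rho_0$. Let $m:=\lceil(T/P)^{1/(o+1)}\rceil$ and $\varepsilon:=\rho_0/m$. Divide each accepted cell into $m^o$ cubes of diameter $\varepsilon$, and let $\mathcal C$ be the set of their centers.

In each accepted cell, hold a corner center for $\lceil\log(1/\varepsilon)/\log(1/\mu)\rceil$ steps. Then visit the other centers of the cell in snake order, with increments at most $\varepsilon$. By (3), this yields measurements $\hat y(a)$ with $\|\hat y(a)-y(a)\|\le C\varepsilon$ for all $a\in\mathcal C$. This stage ends at a time $t_0\le Cm^o$. Each step has regret at most $C$, so we may assume $t_0<T$.

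For $t>t_0$, let
$$\mathcal A_t:=\Big\{a\in\mathcal C\ \Big|\ F_t(\hat y(a))\le\min_{a'\in\mathcal C}F_t(\hat y(a'))+C_0\varepsilon\Big\}.$$
Inequality (9) uses only Assumptions 1 and 2. It shows that, for $C_0$ large enough in terms of the class constants, $\mathcal A_t$ contains every center within $2\varepsilon$ of $\eta_t$. Comparing with such a center gives
$$L^{\rm s}_t(a)\le F_t(y(a))\le L^{\rm s}_t(\eta_t)+C\varepsilon\qquad\text{for all }a\in\mathcal A_t. \tag{26}$$

There is a sequence of points in the sets $\mathcal A_t$ with path length at most $2P$. To obtain it, start at a center nearest to $\eta_{t_0+1}$, and switch to a center nearest to $\eta_t$ whenever the distance exceeds $2\varepsilon$. Between switches, the minimizer is displaced by at least $3\varepsilon/2$, and the length of a switch exceeds that displacement by at most $\varepsilon$.

We now apply the work function algorithm [15]. On $\mathcal C$, define $W_{t_0}:=0$ and
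$$W_t(a):=\min_{b\in\mathcal A_t}\big[W_{t-1}(b)+\|b-a\|\big].$$
Let $b_{t_0}:=v_{t_0}$, and let $b_t\in\mathcal A_t$ attain this minimum for $a=b_{t-1}$.

Each $W_t$ is $1$-Lipschitz. Hence $W_t\ge W_{t-1}$, with equality on $\mathcal A_t$. It follows that
$$\|b_t-b_{t-1}\|=\big[W_t(b_{t-1})-W_{t-1}(b_{t-1})\big]+\big[W_{t-1}(b_{t-1})-W_t(b_t)\big].$$
The second brackets telescope to a nonpositive number. The sequence constructed above shows that $W_T\le2P+2R$. Therefore
$$B:=\sum_{t=t_0+1}^T\|b_t-b_{t-1}\|\le\sum_{a\in\mathcal C}W_T(a)\le Cm^oP.$$

The controller applies $v_t=b_{t-1}$ if this point is within $\nu$ of $v_{t-1}$. Otherwise, it freezes this target, reaches it by a transit, and resumes. Each transit is caused by a displacement of the sequence $b$ by more than $\nu$, and these displacements occur over disjoint time intervals. Transits thus occupy at most $C(1+B)$ steps, and the reference has path length at most $C(1+B)$ after $t_0$.

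At all other times after $t_0$, (26) gives
$$L^{\rm s}_t(v_t)-L^{\rm s}_t(\eta_t)\le C\varepsilon+ll_y\|b_t-b_{t-1}\|.$$
Together with (11), this yields $\mathcal R_T\le C(m^o+B+\varepsilon T)\le C(m^oP+T/m)$, as claimed.

**Part (b).** Let $x_{t+1}=\varphi(v_t)\in\mathbb R$, $z=(x,v)$, $G(z)=\|v\|-3$, $x_0=0$, and $v_0=0$, with the constants of Appendix E. Put $\varepsilon:=\frac14(P/T)^{1/(o+1)}$.

Run the controller on the system with $\varphi=0$. After it applies $v_t$, reveal the cost
$$L_t(x,v):=[\varepsilon-\|v-v_t\|]_+-x.$$
This fixes $v_0,\dots,v_T$ and the costs. If $\varphi$ is replaced by any function that vanishes at all $v_t$, the run is unchanged, and the controller pays $\varepsilon$ at each step.

Let $Z$ be the null set consisting of the points $v_t$ and the spheres $\|v-v_t\|=\varepsilon$. Averaging over the unit ball gives a point $a\in\mathbb B_1(0)\setminus Z$ that belongs to $\mathbb B_\varepsilon(v_t)$ for at most $(T+1)\varepsilon^o$ values of $t$. Choose $a'\notin Z$ with $2\varepsilon<\|a-a'\|<3\varepsilon$. Both points lie in $\bar{\mathcal S}=\mathbb B_2(0)$.

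Let $\chi_a$ and $\chi_{a'}$ be smooth nonnegative functions that attain their maximum $1$ only at $a$ and $a'$, respectively. Choose their supports to be disjoint closed balls that avoid $Z$. Set
$$\varphi:=\zeta'(2\chi_a+\chi_{a'}).$$
Take $\zeta'>0$ so small that $\varphi$ is $1$-Lipschitz and $\|\varphi\|_{C^m}\le\zeta$. Decrease it further so that $\varepsilon-\|v-v_t\|>2\zeta'$ on the support of $\chi_a$ whenever $a\in\mathbb B_\varepsilon(v_t)$. This is possible because that support then lies in the interior of the ball.

If $a\notin\mathbb B_\varepsilon(v_t)$, the unique minimizer of $L^{\rm s}_t$ is $a$, with value $-2\zeta'$. Otherwise $a'\notin\mathbb B_\varepsilon(v_t)$, and the unique minimizer is $a'$, with value $-\zeta'$. Hence
$$\mathcal R_T\ge\varepsilon T=\tfrac14T^{\frac o{o+1}}P^{\frac1{o+1}},\qquad P_T\le6\varepsilon(T+1)\varepsilon^o\le12T\varepsilon^{o+1}\le P.\qquad∎$$

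## References

[1] M. Nonhoff, J. Köhler, and M. A. Müller. Online convex optimization for constrained control of nonlinear systems. arXiv preprint, December 2024.

[2] Y. Li, X. Chen, and N. Li. Online optimal control with linear dynamics and predictions: Algorithms and regret analysis. In *Advances in Neural Information Processing Systems*, 2019.

[3] M. Nonhoff, M. T. Al Torshan, and M. A. Müller. Robust control of constrained linear systems using online convex optimization and a reference governor. arXiv:2601.23160, 2026.

[4] M. Nonhoff and M. A. Müller. Online convex optimization for data-driven control of dynamical systems. *IEEE Open Journal of Control Systems*, 2022.

[5] Z. He, S. Bolognani, J. He, F. Dörfler, and X. Guan. Model-free nonlinear feedback optimization. arXiv:2201.02395, 2022.

[6] G. Robert and G. Bianchin. Direct search methods for online nonconvex optimization under inexact bandit feedback. arXiv:2608.08979, 2026.

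[7] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels. Safe feedback optimization through control barrier functions. arXiv:2602.09928, 2026.

[8] K. Liu, N. Li, I. Kolmanovsky, D. Rizzo, and A. Girard. Safe learning reference governor: Theory and application to fuel truck rollover avoidance. arXiv:2101.09298, 2021.

[9] Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. In *International Conference on Machine Learning*, 2015.

[10] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.

[11] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[12] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[13] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems*, 2011.

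[14] A. Borodin, N. Linial, and M. E. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

[15] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.
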